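# On the smallest bandwidth for the Gibbs resampling of Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truquet (2011) resamples a Markov random field with a Gibbs sampler whose conditional distributions are kernel estimates. We determine how small the bandwidth $b\to0$ can be, for the Gaussian kernel, the random visiting scheme and a fixed connected region of at least three sites. The field takes values in $[0,1]$ and has a Lipschitz potential of finite range; no mixing is assumed. Given $N$ observed neighborhoods of $v$ sites, the bootstrap distribution is consistent in probability for all such regions and boundary conditions if and only if $Nb^v(\log N)^{v/2}\to\infty$. This allows bandwidths for which the estimated conditional distribution at any given point is asymptotically a Dirac mass. At smaller bandwidths the sampler is held by spurious images. These converge to a Poisson process whose intensity is Besag's pseudo-likelihood.

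**AMS 2000 subject classifications:** Primary 62M40; secondary 62G09, 60J10, 60K37.

**Keywords and phrases:** Random fields, resampling methods, Gibbs sampler, bandwidth, pseudo-likelihood.

## 1. Introduction

The aim of this work is to find out how much smoothing is needed to resample a Markov random field. The local bootstrap of Paparoditis & Politis [10] generates a time series from a kernel estimate of its transition. Levina & Bickel [8] adapted it to random fields, to justify the texture synthesis algorithm of Efros & Leung [6]. Truquet [14] removed the ordering of the sites that these methods require: he plugs the kernel estimate into a Gibbs sampler and takes the invariant distribution as the bootstrap distribution.

In these works the consistency of the bootstrap is deduced from that of the estimator. The same closeness is needed to apply the recent bounds of Lin, Smith & Zhao [9] and Takabatake & Akaho [13] for samplers with incompatible conditionals. Practice favors very little smoothing, however. The bandwidths used in [8] are close to the smallest one that machine precision allowed, and larger ones degrade the texture. One may therefore ask whether the sampler can be right when the estimator is wrong, and at which bandwidth it breaks down.

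We answer this for the Gaussian kernel, the random visiting scheme and a fixed connected region of at least three sites, as when a hole in an image is filled. The field is any Gibbs field on $[0,1]$ with a translation invariant Lipschitz potential of finite range. With $N$ observed neighborhoods of $v$ sites, the estimator degenerates when $b\ll N^{-1/v}$. The sampler remains consistent, from every starting point and after $N^\epsilon$ steps, as long as $b\to0$ and

$$b\gg N^{-1/v}(\log N)^{-1/2}.$$

This order is exact. The obstruction comes from images in which every pixel is the best match for its own neighborhood. Once $b$ is of the above order or smaller, with probability bounded away from zero such an image holds the sampler for any prescribed polynomial time. For a three-site region with distinct boundary values, we prove that the invariant distribution itself collapses. We do not treat growing regions.

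Several ideas have precedents. Averaging can make an inconsistent nearest neighbor rule consistent, as for matching estimators [1], although there the points of evaluation are not produced by the rule itself. Our spurious images are analogous to the pure Nash equilibria of a random game, whose number is asymptotically Poisson with mean one [11]; see [2, 7] for the corresponding dynamics. Those models have independent payoffs, whereas here all sites share one dependent sample. Traps have also been observed in Gibbs samplers built from language models [12]. Finally, we reveal the sample along the trajectory, as Bordenave, Caputo & Salez [5] do for random digraphs. To our knowledge, the threshold and the pseudo-likelihood limit are new.

Section 2 recalls the algorithm and Section 3 states the results. All proofs are gathered in the Appendix.

## 2. The Gibbs resampling algorithm

### 2.1. Principle

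Let $S=[0,1]$, $o\ge1$, $\mathcal N=\{j\in\mathbb Z^2:0<\|j\|_\infty\le o\}$ and $v=|\mathcal N|=4o(o+1)$. We assume throughout:

**(A)** The law of $X=(X_t)_{t\in\mathbb Z^2}$ is a Gibbs measure on $S^{\mathbb Z^2}$, with Lebesgue reference measure, for a translation invariant potential $(\phi_A)$. Each $\phi_A$ is Lipschitz, and $\phi_A=0$ if $A$ has diameter greater than $o$.

Hence, for finite $V$, the density of $X_V$ given the other sites lies between $c^{|V|}$ and $C^{|V|}$. The density $f(\cdot|Y_t)$ of $X_t$ given the other sites depends only on $Y_t=(X_{t+j})_{j\in\mathcal N}$, and $f$ is Lipschitz.

The field is observed on a rectangle with sides $T=(T_1,T_2)$, and limits are taken along any sequence with $T_1\wedge T_2\to\infty$. Let $I_T$ be the set of sites whose neighborhood is observed, and $N=|I_T|$. We call its elements *labels*. For a bandwidth $b=b_T\to0$, set

$$F_T(\cdot|y)=\sum_{t\in I_T}p_t(y)\,\delta_{X_t},\qquad p_t(y)\propto\exp\big(-\|y-Y_t\|^2/2b^2\big).$$

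Fix a finite set $R\subset\mathbb Z^2$ with $|R|\ge3$, connected for the relation $s\sim s'\iff s-s'\in\mathcal N$. Fix boundary values $z$ on $\partial R=(R+\mathcal N)\setminus R$. For $x\in S^R$, the *query* at $s$ is $y_s(x)=(x_{s+j})_{j\in\mathcal N}$, completed by $z$ outside $R$.

One step of the sampler picks $s\in R$ uniformly and redraws $x_s$ from $F_T(\cdot|y_s(x))$. This defines a transition $P_T^*$ on the set of *states* $\{X_t:t\in I_T\}^R$, which we identify with $I_T^R$. Its unique invariant distribution is $\mu^*_{T,R}$. The target is the Gibbs distribution $\mu_R$ on $R$ with boundary condition $z$. We write $d_W$ for the Wasserstein distance on $S^R$.

### 2.2. Consistency results

For a rectangle $R$ and a strongly mixing field, Theorem 2 of [14] gives $\mu^*_{T,R}\to\mu_R$ almost surely. Its proof uses the uniform convergence of $F_T$, which [14, Theorem 4] quantifies for bandwidths of order $N^{-\delta}$ with a particular $\delta<1/(2v+2)$. Growing rectangles are covered there under Dobrushin's condition. We use none of these results.

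## 3. The algorithm with a small bandwidth

### 3.1. Consistency above the threshold

**Theorem 1.** *Assume (A), $b\to0$ and*
$$Nb^v(\log N)^{v/2}\to\infty.\tag{3.1}$$
*Then, for every $\epsilon>0$,*
$$\sup_{n\ge N^\epsilon}\ \max_{x\in I_T^R}\ d_W\big(\delta_x(P_T^*)^n,\mu_R\big)\to0\quad\text{in probability}.$$
*In particular $d_W(\mu^*_{T,R},\mu_R)\to0$ in probability.*

**Notes**

1. If $Nb^v\to0$, then $\max_tp_t(y)\to1$ in probability for every $y$ (Lemma 3). This is compatible with (3.1). A typical update is then nearly deterministic, and the order of the visits supplies the randomness.
2. The theorem fails for $|R|=1$, where $\mu^*_{T,R}$ is just $F_T(\cdot|y)$ for one $y$. We do not study $|R|=2$.

### 3.2. Spurious images

Let $\tau(y)$ be the label $t$ minimizing $\|Y_t-y\|$, ties being broken in a fixed order. A *greedy move* at $s$ replaces $x_s$ by $X_{\tau(y_s(x))}$. A *trap* is a state that no greedy move changes. The set $\Xi_T\subset S^R$ of traps does not depend on $b$. Define

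$$\Pi(x)=\prod_{s\in R}f\big(x_s|y_s(x)\big),\qquad \Lambda=\int_{S^R}\Pi(x)\,dx.$$

Thus $\Pi$ is the pseudo-likelihood of Besag [4], viewed as a function of the image.

**Theorem 2.** *Under (A), $\Xi_T$ converges in distribution to a Poisson process on $S^R$ with intensity $\Pi(x)\,dx$. With probability tending to one, the labels of each trap are at mutual distances greater than $4o$.*

**Notes**

1. The traps are not copies of patches of the sample. Their limiting density is $\Pi/\Lambda$, and not in general the density $p$ of $\mu_R$.
2. We have $\Lambda\ge1$, so a trap exists with limiting probability at least $1-e^{-1}$. Indeed, by Jensen's inequality, $\log\Lambda\ge\int p\log(\Pi/p)$. This integral is the entropy of $\mu_R$ minus the sum of the entropies of each coordinate given all the others. It is nonnegative by the chain rule.

### 3.3. Failure below the threshold

Let $R_0=\{(-o,0),(0,0),(o,0)\}$. For $o=1$ this is a rectangle.

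**Theorem 3.** *Assume (A), and suppose that $Nb^v(\log N)^{v/2}$ is bounded.*

1. *For every $A>0$, with probability bounded away from zero, some state $x$ satisfies $(P_T^*)^n(x,\{x\})\ge1-1/N$ for all $n\le N^A$.*
2. *Suppose that $R=R_0$ and that the boundary values are distinct. With probability bounded away from zero, $\mu^*_{T,R}$ gives mass at least $1-1/N$ to a single state.*
3. *In the setting of 2, suppose that $Nb^v(\log N)^{v/2}\to0$. With probability tending to one, either $\Xi_T=\emptyset$ or $\mu^*_{T,R}(\Xi_T)\ge1-1/N$.*

Since $\mu_R$ has a bounded density, Theorems 1 and 3, applied along subsequences, give the following.

**Corollary 1.** *Assume (A) and $b\to0$. The following are equivalent:*

- *condition (3.1);*
- *$d_W(\mu^*_{T,R},\mu_R)\to0$ in probability, for all finite connected $R$ with $|R|\ge3$ and all $z$;*
- *for some such $R$, some $z$ and some $A>0$, $\max_xd_W(\delta_x(P_T^*)^{\lceil N^A\rceil},\mu_R)\to0$ in probability.*

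For example, take the pairwise potential of [14, Section 4] on $[0,1]$, for which $v=8$. The condition reads $b\gg N^{-1/8}(\log N)^{-1/2}$, whatever the strength of the interaction and the phase of the sample.

## 4. Appendix

### 4.1. Notation and counting estimates

Put
$$r=N^{-1/v},\qquad L=\log N,\qquad \rho=rL^2,\qquad \beta=(r/b)^2.$$
Condition (3.1) says that $\beta=o(L)$. Constants $c,C>0$ do not depend on $T$, and we ignore rounding. We write w.h.p. for "with probability tending to one". A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

Let $Z$ be the set of boundary values. The *window* of $t$ is $t+(\mathcal N\cup\{0\})$. A label $t$ is a *candidate* for $y$ if $\|Y_t-y\|_\infty\le\rho$. Two points are *separated* if their sup distance exceeds $2\rho$. Separated queries have no common candidate.

**Lemma 1.** *The following event $\Omega_T$ holds w.h.p.*

- *For all $y\in S^{\mathcal N}$ and $h\in[rL,1]$, at least $cNh^v$ labels satisfy $\|Y_t-y\|\le h$.*
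- *For all $A\subset\mathcal N\cup\{0\}$ with $|A|=v$ and all $w\in S^A$, at most $L^{2v+1}$ labels satisfy $|X_{t+j}-w_j|\le10\rho$ for every $j\in A$.*

**Proof.** Split the labels into $(2o+1)^2$ families, each with disjoint windows. By (A), the counts within a family lie stochastically between binomial variables, with success probabilities of order $h^v$ and $\rho^v$ respectively. Apply Chernoff's bound on a grid of polynomially many $y$, $h$ and $w$. $\square$

On $\Omega_T$, every query has at most $L^{2v+1}$ candidates, which include its two nearest labels. From now on, nearest labels and traps are defined among candidates only, which changes nothing on $\Omega_T$.

If $b\le rL$, the labels that are not candidates have total probability at most $Ne^{-(L^2-1)/2}$ on $\Omega_T$. In this range we may therefore use the *truncated* sampler, which draws among candidates only. It picks the nearest label with probability at least $L^{-2v-1}$.

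### 4.2. Explorations of the sample

An *exploration* is an adaptive, possibly randomized, sequence of operations of two kinds:

- *read* the value at a site;
- *test* whether $Y_t$ belongs to a cube of half-side at most $\rho$, and if so read all of $t+\mathcal N$.

To *ask* a query $y$ is to test each label in turn against the cube of half-side $\rho$ centered at $y$. Our explorations use $n\le N^{1/(5v)}$ cubes and read at most $nL^C$ sites. They are stopped if a query has no candidate or more than $L^{2v+1}$, which does not happen on $\Omega_T$.

At any stage, let $\mathcal F$ be the information collected. Let $H\subset S$ be the $5\rho$-neighborhood of $Z$, of the values read, and of the coordinates of the centers of the cubes used. Then $|H|\le nL^C\rho\to0$.

**Lemma 2.**

1. *Given $\mathcal F$ and all other sites, an unread $X_u$ has law $f(\cdot|Y_u)$ conditioned on a set containing $S\setminus H$. In particular its density is at most $C$.*
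2. *Suppose that no site within distance $3o$ of $t$ has been read. If a cube $B\subset S^{\mathcal N}$ misses those against which $t$ has been tested, then $\mathbb P(Y_t\in B|\mathcal F)\ge c|B|$.*

**Proof.** Given $\mathcal F$, the field is conditioned on the values read and on the failure of certain tests. Giving $X_u$ a value outside $H$ preserves these failures. This proves 1.

For 2, condition also on the sites outside $t+\mathcal N$. By 1, with probability at least $1/2$, those within distance $3o$ of $t$ all have values outside $H$. Every other neighborhood meeting $t+\mathcal N$ contains such a site, so its tests fail whatever $Y_t$ is. The only constraint left is that $Y_t$ avoid its own earlier cubes, and (A) concludes. $\square$

Let $M_h(y)$ be the number of labels with $\|Y_t-y\|_\infty\le hr$. If $d_1\le d_2$ are the two smallest distances $\|Y_t-y\|$, the *gap* at $y$ is $\gamma(y)=(d_2-d_1)/r$.

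**Lemma 3.**

1. *Let $1\le h\le L$, and let $y$ be separated from the centers of all earlier cubes. The conditional probability that the query $y$ is completed with $M_h(y)<k$ is at most $\varepsilon(h,k)=\mathbb P(\mathrm{Bin}(N/2,ch^v/N)<k)$. For fixed $k$, this tends to $0$ as $h\to\infty$.*
2. *If $\eta_T\to0$, then $\sup_y\mathbb P(\gamma(y)\le\eta_T)\to0$.*
3. *For fixed $\Delta$ and pairwise separated $(y_s)_{s\in R}$, we have $\mathbb P(\min_s\gamma(y_s)\ge\Delta)\ge c(\Delta)>0$ for large $T$.*
4. *If $\beta\to\infty$, then $\max_tp_t(y)\to1$ in probability for each $y$.*

**Proof.** 1. Lemma 2(2) applies to at least $N/2$ of the successive tests.

2. By 1, $d_1\le hr$ with probability close to one when $h$ is a large constant. Count the pairs $t\ne t'$ with $\|Y_t-y\|\le hr$ and $0\le\|Y_{t'}-y\|-\|Y_t-y\|\le\eta r$. Pairs with disjoint neighborhoods contribute $O_h(\eta)$ in expectation. The others constrain at least $v+1$ sites and contribute $O(N\rho^{v+1})=o(1)$.

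3. Fix labels $(t_s)$ at mutual distances greater than $4o$. With probability at least $(c/N)^{|R|}$, each $Y_{t_s}$ lies in the cube of half-side $r$ around $y_s$. Then test all other labels against the cubes of half-side $(\Delta+\sqrt v)r$. By Lemma 2(1), each test succeeds with conditional probability $O(1/N)$, except for boundedly many tests where the bound is $O(r)$. So all of them fail with probability at least $c(\Delta)$. Sum these disjoint events over $(t_s)$.

4. With probability close to one, $d_1\le hr$, the gap is bounded below, and boundedly many labels lie within distance $2hr$. The remaining labels have expected total weight at most $C\int_{\|u\|>2h}e^{-\beta\|u\|^2/2}du=o(e^{-\beta h^2/2})$. The nearest label has weight at least $e^{-\beta h^2/2}$. $\square$

### 4.3. The states reached by greedy moves

Let $D$ be a set of labels. Join two points of $X_D\cup Z$ if they are not separated, and join all points of $Z$. Call the components *classes*, and set
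$$e(D)=|D|+1-\text{number of classes}.$$
A label $t\in D$ is *supported* if every coordinate of $Y_t$ is within $\rho$ of $X_D\cup Z$. The set $D$ is *regular* if $e(D)=0$ and its labels are at mutual distances greater than $4o$.

**Lemma 4.**

1. *For fixed $k$, the expected number of irregular sets of at most $k$ labels, all supported, tends to $0$.*
2. *Fix $\eta,A>0$. W.h.p., every $D$ with $|D|\le L^A$ and at most $|R|$ unsupported labels satisfies $e(D)\le\eta|D|+2v(|R|+1)$.*

**Proof.** Split a set $D$ of $k$ labels into groups by joining labels at distance at most $4o$. At most $N^g(Ck)^k$ sets have $g$ groups. A union bound over forests gives $\mathbb P(e(D)\ge e)\le(Ck)^{2k}\rho^e$.

Suppose that a group $G$ occupies $k_1$ rows and $k_2$ columns. Thickening it horizontally and then vertically shows that
$$|(G+\mathcal N)\setminus G|\ge2ok_1+2o(k_2+2o).$$
This is at least $v$, and at least $v+1$ if $|G|\ge2$. These boundaries are disjoint from each other and from $D$. If all labels of $G$ are supported, each site of its boundary must take a value in a set of measure $Ck\rho$ determined by $X_D$.

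Now $N\rho^v=L^{2v}$. So the expected number of sets of size $k$ with at most $u$ unsupported labels and $e(D)\ge e$ is at most
$$(CkL)^{Ck}N^u\rho^e.$$
If $u=0$ and some group is not a singleton, there is one more factor $\rho$. Both statements follow, since $\rho\le N^{-1/(2v)}$. $\square$

Let $\mathcal X_j(x)$ be the set of states reached from $x$ by at most $j$ greedy moves.

**Lemma 5.** *W.h.p., every state $x$ satisfies one of the following.*

(a) *$\mathcal X_C(x)$ contains a trap.*

(b) *For some $j\le C\log L$, the states of $\mathcal X_j(x)$ involve between $L^2$ and $L^C$ labels. In any listing of their queries, at least $L$ are separated from all earlier ones.*

**Proof.** Let $\mathcal X$ be a set of states connected by single-site changes. Let $D$ be its set of labels and $n_s$ the number of labels appearing at $s$. The *type* of a query is the vector of the classes of its coordinates. Queries of different types are separated, so their nearest labels differ.

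Let $q_s$ be the number of types among the $y_s(x')$, $x'\in\mathcal X$. A site $s'$ meets at least $n_{s'}-e(D)$ classes. Moreover, a single-site change brings at most one new class to one coordinate. Traversing $\mathcal X$ along a spanning tree therefore gives
$$q_s-1\ge\sum_{s'\in R,\ s'\sim s}\big(n_{s'}-1-e(D)\big).$$
Let $\psi>0$ be the Perron vector of the graph $R$, normalized by $\sum\psi_s=1$. Its eigenvalue is at least $\sqrt2$, because $R$ is connected and $|R|\ge3$. With $\Psi=\sum\psi_s(n_s-1)$ we obtain
$$\sum_s\psi_s(q_s-1)\ge\sqrt2\,\big(\Psi-e(D)\big).\tag{4.1}$$

Apply this to $\mathcal X_j(x)$, with corresponding $D_j$ and $\Psi_j$. The left side is at most $\Psi_{j+1}$. All labels other than those of $x$ are supported, and $\Psi_j\le|D_j|\le|R|+C\Psi_j$. By Lemma 4(2) with a small $\eta$, there is a constant $n_0$ such that the right side is at least $1.2\,\Psi_j$ whenever $\Psi_j\ge n_0$ and $|D_j|\le L^{2v+1}$.

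Suppose that $\Psi_j$ reaches $n_0$ by time $j_0$, a large constant. Then $|D_j|$ first reaches $L^2$ at some $j\le C\log L$. At that time $|D_j|\le L^2+|R|L^{2v}$, and some $q_s$ exceeds $L$. Taking the first query of each type gives (b).

Otherwise $\mathcal X_{j_0}(x)$ has size bounded in terms of $n_0$, so for $j_0$ large enough it is closed under greedy moves. It contains a closed, strongly connected subset $\mathcal K$. Every label of $\mathcal K$ is produced by a move inside $\mathcal K$, hence is supported. By Lemma 4(1), $e=0$ for these labels. Then (4.1) gives $\Psi\ge\sqrt2\,\Psi$, so $\mathcal K$ is a single state, which is a trap. $\square$

### 4.4. Proof of Theorem 2

We prove a formula of Kac–Rice type.

**Lemma 6.** *Fix $k$. For $\mathbf x=(x^1,\dots,x^k)\in(S^R)^k$, let $G_T(\mathbf x)\in[0,1]$ be a measurable function of $\mathbf x$ and of the vectors $Y_t$ of the candidates for the queries $y_s(x^i)$. Then*
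$$\mathbb E\sum_{x^1,\dots,x^k\in\Xi_T\ \mathrm{distinct}}G_T(\mathbf x)=\int\mathbb EG_T(\mathbf x)\prod_{i=1}^k\Pi(x^i)\,d\mathbf x+o(1).$$

**Proof.** The labels of $k$ traps are all supported. By Lemma 4(1), tuples whose set of labels is irregular contribute $o(1)$.

In a regular tuple the $k|R|$ labels are distinct. Indeed, suppose that $x^i_s=x^l_{s'}$. Then $y_s(x^i)$ and $y_{s'}(x^l)$ are not separated. Since $e=0$, whenever $j\in\mathcal N$ and $s+j\in R$ we get $s'+j\in R$ and $x^i_{s+j}=x^l_{s'+j}$. By connectedness $R+s'-s\subset R$, so $s=s'$ and $x^i=x^l$.

Let $\mathbf t=(t^i_s)$ be labels at mutual distances greater than $4o$. Given the other sites, their values are independent with densities $f(\cdot|Y_{t^i_s})$. The regular tuples therefore contribute
$$\int\mathbb E\sum_{\mathbf t}\widetilde G_T(\mathbf x)\prod_{i,s}f(x^i_s|Y_{t^i_s})\,\mathbb 1\{t^i_s=\tilde\tau(y_s(x^i))\}\,d\mathbf x.$$
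Here the tilde means that $X_{\mathbf t}$ has been replaced by $\mathbf x$. The integral runs over the $\mathbf x$ whose coordinates are separated from each other and from $Z$, a set of measure $1-o(1)$.

Only families $\mathbf t$ made of candidates matter. The replacement alters $Y_{t'}$ only for $t'$ adjacent to $\mathbf t$. If such a $t'$ is a candidate, before or after the replacement, then some site within distance $2o$ of $\mathbf t$ and outside its windows has a value within $\rho$ of $Z$ or of a coordinate of $\mathbf x$. The expected number of such families is $O((N\rho^v)^{k|R|}\rho)=o(1)$. We may thus remove the tildes.

Then only $t^i_s=\tau(y_s(x^i))$ contributes. The queries are pairwise separated, so these labels are distinct. They exist and are at mutual distances greater than $4o$, except with probability $\mathbb P(\Omega_T^c)+O(N\rho^{v+1})$. Since $f$ is Lipschitz, the formula follows. $\square$

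Taking indicators of product sets for $G_T$ shows that all factorial moments of $\Xi_T$ converge to those of the Poisson process. This proves the first assertion of Theorem 2. The second follows from Lemma 4(1). $\square$

### 4.5. Proof of Theorem 1

Passing to subsequences, we treat $b\ge rL$ and $b<rL$ separately. By compactness, it suffices to consider one Lipschitz test function $g$ with $|g|\le1$.

#### The case $b\ge rL$

Let $w_t=e^{-\|y-Y_t\|^2/2b^2}$. On $\Omega_T$ we have $W=\sum_tw_t\ge cNb^v\ge cL^v$. Split the labels into coding sets [3], in which no two labels are neighbors, and apply Hoeffding's inequality to each set given its complement. For Lipschitz $\varphi$ with $|\varphi|\le1$, this gives
$$\Big|\sum_tw_t\Big(\varphi(X_t)-\int\varphi f(\cdot|Y_t)\Big)\Big|\le L\sqrt W$$
outside a negligible event. A polynomial grid makes the bound uniform in $y$, up to an additive error of $1$.

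Labels farther than $\sqrt b$ from $y$ have total probability at most $Cb^{-v}e^{-1/(2b)}\to0$. Hence $F_T(\cdot|y)\to f(\cdot|y)$ weakly, uniformly in $y$, in probability. If $P$ is the exact Gibbs transition, it follows that $\|(P_T^*)^ig-P^ig\|_\infty\to0$ for each fixed $i$. Since $P$ is uniformly ergodic, the theorem follows in this case.

#### The case $b<rL$

Call a query *dense* if $M_h(y)\ge k$.

**Lemma 7.** *Fix $k$, and let $h\to\infty$ with $h\le L$. W.h.p., from every state, at most $C\log L$ greedy moves lead to a state having a dense query.*

**Proof.** By Lemmas 6 and 3(1), w.h.p. every trap has a dense query. This settles alternative (a) of Lemma 5. In alternative (b), explore $\mathcal X_j(x)$ breadth first. The first $L$ queries that are separated from all earlier ones all fail to be dense with probability at most $\varepsilon(h,k)^L$. This is negligible, so we may sum over the $N^{|R|}$ states. $\square$

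**Step 1: two reductions.** The update $P_s^*$ at $s$ is idempotent and commutes with $P^*_{s'}$ if $s'\not\sim s$.

Delete immediate repetitions from the sequence of $n$ visited sites. Its length becomes $1+\mathrm{Bin}(n-1,1-1/|R|)$, and its law given the length does not depend on $n$. So the laws of the chain at times $n$ and $n+1$ differ by at most $C/\sqrt n$ in total variation. With $m=N^{\min(\epsilon/3,\,1/(5v))}$, it is thus enough to prove that
$$\max_x\Big|\frac1m\sum_{n=1}^m(P_T^*)^ng(x)-\mu_R(g)\Big|\to0\quad\text{in probability}.\tag{4.2}$$

Next, give each site a flag, initially off. A visit to a flagged site does nothing. A visit to an unflagged site is *active*: it updates and flags that site, and unflags its neighbors. By idempotence and commutation, this *reduced* chain has the same law at each time as the original one. We work with the reduced, truncated chain.

Flagged sites are never adjacent. Consequently, if $R$ is swept twice in a fixed order, every visit of the second sweep is active.

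**Step 2: exceptional steps.** Fix the initial state $x$, and explore the sample along the first $m$ steps. Start by reading the windows of the labels of $x$. At each active step, ask the query $y$, draw a label and read its value. A label is *found* if it is initial or has passed a test. It is *used* if it is initial or has been drawn.

At each active step, also generate a variable $\xi$ with conditional law $f(\cdot|y)$. If the label drawn was unread, couple $\xi$ maximally with its value. A *birth* is a step that draws an unused label. A birth is *clean* if the label was unread and its value equals $\xi$ and lies outside the set $H$ just before the reading. Any other birth is an *incident*.

We claim that, for some constant $K$,
$$\mathbb P(\Omega_T,\ \text{more than }K\text{ incidents})\le N^{-|R|-3}.\tag{4.3}$$

By Lemma 2(1), drawing an unread label gives an incident with conditional probability at most $C|H|+C\rho$. Call a test a *collision* if it finds a label that had an unread neighbor and lies within distance $4o$ of a label found earlier. At most $m^2L^C$ tests can be collisions, each with conditional probability at most $C\rho$. All these conditional probabilities sum to at most $m^2L^C\rho\le N^{-1/(2v)}$. So, outside an event of probability $N^{-|R|-3}$, at most $2v(|R|+3)$ such incidents and collisions occur.

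The remaining incidents draw an unused label that was already read, which is therefore adjacent to another found label. It suffices to show that such a label is within distance $4o$ of a collision or of an initial label.

Call a found label *primary* if it is initial or had an unread neighbor when found. Of two primary labels within distance $4o$, one is initial or a collision. This settles the case of two adjacent primary labels.

Now let $t$ be found but not primary. A read site outside all primary windows is a nonprimary label, and was read after all its neighbors. So two such sites are never adjacent. Hence there is a nonprimary $u$, equal or adjacent to $t$, such that $u+\mathcal N$ is covered by primary windows. At least two windows are needed, and their centers are within $2o$ of $u$. So $t$ is within $3o$ of a collision or of an initial label. This proves (4.3).

**Step 3: clean births propagate.** For each $s$, fix an ordering $s=s_1,\dots,s_{|R|}$ of $R$ in which every later site has an earlier neighbor. A *trial* starts at any clean birth, at a site $s$, that occurs when no trial is in progress. It ends just before the next incident. It is *aborted* earlier if one of the next $|R|-1$ visits departs from $s_2,\dots,s_{|R|}$. A trial that survives its first $|R|$ steps is a *run*.

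We claim that, at each active step of a trial after the first, the label $t$ drawn has $Y_t$ separated from $Y_{t'}$ for every $t'$ used before. In particular, the step is a birth, hence a clean one.

We argue by induction. Let the step be at $s$. Some neighbor $s+j$ holds a value $w$ born in the trial after the last active visit to $s$, if there was one. During the first $|R|$ steps this follows from the ordering, which also makes these steps active. Later it follows from the flag rule. By the induction hypothesis, $w$ has been held only at $s+j$. It is farther than $5\rho$ from $Z$, from all values read before it, and from all values born since.

If $Y_{t'}$ was read before $w$, then $|X_{t'+j}-w|>5\rho$. Otherwise $t'$ was first drawn after the birth of $w$, at a site $u\ne s$. Then $X_{t'+j}$ is within $\rho$ of a value held at $u+j$, which is not $w$, so $|X_{t'+j}-w|>4\rho$. Since $|X_{t+j}-w|\le\rho$, the claim follows.

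Two candidates for one query have unseparated vectors $Y$. Therefore, at any time, every query satisfies
$$\#\{\text{used candidates}\}\le1+|R|+\#\{\text{incidents}\}+\#\{\text{trials}\}.\tag{4.4}$$

**Step 4: runs fill almost all the time.** In this step the sample is fixed. Let $\eta>0$. A trial is not aborted with conditional probability at least $|R|^{1-|R|}$, and then only an incident can end it. So there is a constant $k_1=k_1(\eta)$ such that the probability of having at most $K$ incidents and more than $k_1$ trials is at most $\eta$.

Put $k=k_1+K+|R|+2$. By (3.1) we can choose $h\to\infty$ with $h\le L$ and $\beta h^2=o(L)$. Assume that the sample lies in $\Omega_T$ and satisfies the conclusion of Lemma 7.

At any time, consider the following continuation. Sweep $R$ twice, follow the greedy path of Lemma 7, and visit the site with the dense query. Draw the nearest label at every active step, until the first active step whose query is dense.

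Such a step does occur. Indeed, until it does, after the two sweeps every flagged site holds the nearest label to its current query, and that query is not dense. So inactive visits agree with greedy moves, and the last visit is active.

At that step, $k$ labels have probability at least $L^{-2v-1}e^{-v\beta h^2/2}$ each. By (4.4), one of them is unused as long as there have been at most $K$ incidents and $k_1$ trials. While these bounds hold, a birth therefore occurs within the next $\ell=C\log L$ steps with conditional probability at least
$$\theta=L^{-C\ell}e^{-v\beta h^2/2}=N^{-o(1)}.$$
Waiting times longer than $\ell L^2/\theta$ have negligible probability. Outside trials, every birth is an incident or starts a trial.

Hence, with probability at least $1-\eta-o(1)$, uniformly in $x$, one of two things happens. Either there are more than $K$ incidents, or there are at most $k_1$ runs and they cover all but $N^{o(1)}$ of the $m$ steps.

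**Step 5: comparison with the exact sampler.** Cut time into blocks of $L$ steps. In each block, run a reduced exact Gibbs sampler from the current state and flags, with the same visits. It uses the variables $\xi$ as long as it agrees with the resampler, and independent randomness afterwards. The two chains coincide on every block contained in a run.

Each exact update preserves $\mu_R$, and an active sweep dominates a multiple of Lebesgue measure. So, under the joint law of the sample and the chain, the average of $g$ over a block has conditional mean $\mu_R(g)+O(1/L)$ given the past. By Azuma's inequality, the average over all $m/L$ blocks is within $\eta$ of $\mu_R(g)$ outside a negligible event.

Sum this bound and (4.3) over the $N^{|R|}$ initial states, and apply Markov's inequality. W.h.p., for every $x$, both exceptional events have probability at most $1/N$ given the sample. By Step 4, the time average of $g$ along the resampler is then within $2\eta$ of $\mu_R(g)$ with probability at least $1-2\eta$. Taking expectations and letting $\eta\to0$ proves (4.2). $\square$

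### 4.6. Proof of Theorem 3

Now $\beta\ge cL$. The *depth* of a trap $x$ is $\min_s\gamma(y_s(x))$. Since $d_2^2-d_1^2\ge(d_2-d_1)^2$, a trap of depth at least $\gamma$ is left in one step with probability at most
$$Ne^{-\beta\gamma^2/2}.\tag{4.5}$$

Fix $\Delta$, and let $U$ count the traps of depth at least $\Delta$. Write $(n)_k$ for the falling factorial. Lemma 6 gives
$$\mathbb E\big[U\,(|\Xi_T|-1)_k\big]=\kappa_T\Lambda^k+o(1),\qquad \kappa_T=\int\mathbb P\big(\min_s\gamma(y_s(x))\ge\Delta\big)\,\Pi(x)\,dx.$$
By Lemma 3(3), $\kappa_T$ is bounded away from zero. The Bonferroni inequalities give $\mathbb E[U\mathbb 1_{|\Xi_T|=1}]\ge\kappa_Te^{-\Lambda}+o(1)$, that is,
$$\liminf\mathbb P(\text{there is exactly one trap, and its depth is at least }\Delta)>0.\tag{4.6}$$
For large $\Delta$, (4.5) and (4.6) prove part 1. For the other parts we must show that the traps can be entered.

**Lemma 8.** *Let $R=R_0$, with distinct boundary values, and let $b\le rL$. There is a constant $C_0$ such that, w.h.p., if some trap has depth at least $L^{-1/2}$, then from every state the sampler visits $\Xi_T$ within $C_0L$ steps with probability at least $N^{-C_0}$.*

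**Proof.** Denote the sites by $s_-,s_0,s_+$. Let $\mathcal T_s$ be the set of labels $t$ with $|X_{t+j}-z_{s+j}|\le\rho$ for all $j\in\mathcal N$ such that $s+j\notin R$. It contains the candidates for all queries at $s$.

*Conditioning.* Suppose that $t\in\mathcal T_{s_0}$ and $t'\in\mathcal T_{s'}$ satisfy $\|t-t'\|_\infty\le o$ and $(t',s')\ne(t,s_0)$. If their constrained sites are disjoint, there are at least $2v-4$ of them. Otherwise, since the boundary values are distinct, $t'-t=s'-s_0$ for large $T$. There are then $(2o+1)(3o+1)-3$ constrained sites. Both numbers exceed $v$, so w.h.p. there is no such pair.

Condition on the three sets $\mathcal T_s$ and on all values outside $\mathcal T_{s_0}$. In the absence of such pairs, this determines the transition probabilities between labels and the values available at $s_\pm$. We may assume that these satisfy the bounds of Lemma 1.

As in Lemma 2, each $X_t$ with $t\in\mathcal T_{s_0}$, given all other values, has law $f(\cdot|Y_t)$ conditioned on a set containing every point farther than $\rho$ from $Z$. Its density is at most $C$, and at least $c$ at those points. Lemma 1 then gives:

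$(\ast)$ *Let $E$ be a union of $n$ intervals of length at most $10\rho$. When a new central value is read, the resulting queries at $s_\pm$ have a candidate with value in $E$ with conditional probability at most $n\rho L^C$.*

A *node* is a pair $(u_-,u_+)$ of values at the outer sites. To *expand* it, draw a central label, read its value, and then draw values $u'_\pm$ at $s_\pm$. Its children are $(u'_-,u_+)$ and $(u_-,u'_+)$. A node is *fresh* if no candidate for its central query has been read.

*First generation.* Fix a state $x$. In alternative (a) of Lemma 5 there is nothing to prove. In alternative (b), at least $L^2/4$ central labels occur, because each of them determines one greedy label at each outer site.

Read the labels of $x$. Then explore the greedy moves breadth first, until $L$ new central labels have been read. Each reading gives two children by greedy moves. By $(\ast)$, outside a negligible event, at least $3L/4$ readings have both new coordinates separated from all outer values met before. Their $3L/2$ children are pairwise separated, and each label read is a candidate for at most one of them. So at least $L/3$ of them are fresh. These form the first generation.

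*Growth.* Keep a list of nodes. Initially it contains the first generation and, for each $t\in\mathcal T_{s_0}$ already read, the pair $(X_{t+s_-},X_{t+s_+})$. Divide $S$ into cells of length $\rho$. Expand the nodes of the current generation one at a time, using the truncated probabilities.

Accept the two children of a node if both are separated from all listed nodes and neither new coordinate falls in a full cell. A cell is *full* once it has received $\rho^{-1/2}$ new coordinates of accepted children. Accepted children join the list and the next generation. They stay fresh until they are expanded. Stop when a generation reaches size $L^3/r$, or fails to grow by a factor $3/2$.

There are at most $CL$ generations and $CL^3/r$ listed nodes, hence at most $\rho^{-1/2}L^C$ full cells. Each coordinate is inherited along a single line of descent, so each cell contains at most $\rho^{-1/2}L^C$ coordinates of listed nodes. The forbidden values of $u'_-$ and $u'_+$ are therefore covered by $\rho^{-1/2}L^C$ intervals of length $4\rho$. By $(\ast)$, an expansion is rejected with conditional probability at most $\rho^{1/3}$.

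Among $n\ge L/3$ expansions, more than a quarter are rejected with probability at most $2^n\rho^{n/12}$, which is negligible. So, outside a negligible event, we obtain $L^3/r$ fresh, pairwise separated nodes.

*Hitting an interval.* Draw a central value at each of these nodes. Let $J$ be an interval of length $r/L$, farther than $\rho$ from $Z$. All the values miss $J$ with probability at most $(1-cr/L)^{L^3/r}\le e^{-cL^2}$.

Sum over $x$ and over the intervals $J$ of a grid, and apply Markov's inequality. W.h.p., for every $x$ in alternative (b) and every such $J$, some branch of the tree ends in $J$ with probability at least $1/2$ given the sample.

A branch consists of at most $C\log L$ greedy moves followed by at most $CL$ random updates at prescribed sites. There are at most $N^C$ possible branches, so one of them ends in $J$ with probability at least $N^{-C}$. The greedy moves and the prescribed visits cost another factor $N^{-C}$.

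Finally, let $x^*$ be a trap of depth at least $L^{-1/2}$. By Lemma 4(1), its central value is separated from $Z$. Choose $J$ within $2r/L$ of that value. From any central value in $J$, the queries at $s_\pm$ have the same nearest labels as in $x^*$. Greedy moves at $s_-$, $s_+$ and $s_0$ then lead to $x^*$. $\square$

Suppose now that $\Xi_T\ne\emptyset$ and that all traps have depth at least $\gamma$, where
$$\gamma\ge L^{-1/2},\qquad\beta\gamma^2\ge2(C_0+3)L.\tag{4.7}$$
Let $n=C_0L$. By (4.5), a trap is left within $n$ steps with probability at most $nN^{-C_0-2}$. Under $\mu^*_{T,R}$, the $n$-step flows into and out of $\Xi_T$ are equal. Lemma 8 therefore gives, w.h.p.,
$$\tfrac12N^{-C_0}\,\mu^*_{T,R}(\Xi_T^c)\le nN^{-C_0-2}.$$
So $\mu^*_{T,R}(\Xi_T)\ge1-1/N$ for large $T$.

For part 2, condition (4.7) holds with $\gamma=\Delta$ a large constant, and we apply (4.6). For part 3, we have $\beta/L\to\infty$, so (4.7) holds for some $\gamma\to0$. By Lemmas 6 and 3(2), the expected number of traps of depth less than $\gamma$ tends to $0$. This completes the proof. $\square$
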